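# Group Permutation Testing in Linear Models Without the Factor Two: Nominal Validity, Exact Worst Cases, and Nonexchangeable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the permutation-augmented linear model regression test (PALMRT) for one coefficient in the fixed-design model $Y=Z\beta+bX+\epsilon$. For the version run over a permutation group, Li, Zhou and Zhang (2026) bound the Type I error by $2\alpha$. We show that the need for the factor 2 depends on the representations of the group. For the symmetric group, and more generally for quasirandom groups, the error under Gaussian noise is at most $\alpha+o(1)$ whenever $\alpha\le\Phi(-1)\approx0.159$. This holds uniformly over all designs that contain an intercept for each orbit, with any number of nuisance covariates. For arbitrary exchangeable noise we give a finite-sample bound that is never worse than $2\alpha$ and has the same limit under a Lyapunov condition. The threshold $\Phi(-1)$ is sharp over quasirandom groups, and we find the exact limiting worst case at every level below $1/2$. Cyclic groups, in contrast, pay the full factor 2 at all levels up to $1/4$, under every exchangeable noise law with a density. Finally, for Gaussian noise with arbitrary covariance we obtain an asymptotically sharp bound that involves the covariance only through its condition number.

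## 1 Introduction

Permutation tests for regression coefficients are attractive because their guarantees hold for every design and need little knowledge of the noise. We consider the fixed-design linear model
$$Y=Z\beta+bX+\epsilon,\tag{1}$$
with $(Z,X,Y)\in\mathbb R^{n\times p}\times\mathbb R^n\times\mathbb R^n$, and the hypothesis $H_0:b=0$. The standard assumption in this literature is the following.

**Assumption 1** (Exchangeable noise). The law of $\epsilon$ is unchanged by any permutation of its coordinates.

The cyclic permutation test of Lei and Bickel (2021) has level $\alpha$ under this assumption, but requires roughly $n>p/\alpha$. The residual permutation test of Wen, Wang and Wang (2025) needs only $n>2p$, at the cost of a conservative minimum over permutations. Guan's (2024) PALMRT replaces that minimum by pairwise comparisons and has Type I error at most $2\alpha$. Li, Zhou and Zhang (2026, Theorem 1) prove the same bound when the permutations form a group.

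**Assumption 2** (Group permutation). The test uses a group $G$ of $n\times n$ permutation matrices, of order $N\ge2$.

The factor 2 forces the analyst to run the test at half the desired level. Yet the simulations of Guan (2024), Hilbert, MacEachern and Zhang (2025) and Li et al. (2026) find errors at or below $\alpha$. The sharpness example of Li et al. does not resolve this discrepancy, since it takes $\alpha=1/2$, a constant regressor $X$, and a variant of the statistic that gives ties half weight. Three questions therefore remain: (i) when can $2\alpha$ be replaced by $\alpha$ uniformly over designs; (ii) what is the true worst case at the levels used in practice; and (iii) what survives when the noise is far from exchangeable? Our upper bounds use one convention on the regression.

**Assumption 3** (Intercepts). The column space of $Z$ contains the indicator vector of each orbit of $G$ on $\{1,\dots,n\}$.

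For the symmetric group $S_n$ this is the usual intercept. In general it can be enforced by adding columns to $Z$, which leaves (1) true. All our lower bounds respect it as well.

First, we strengthen the $2\alpha$ theorem without changing the statistic. For $\alpha\le0.1$, Theorem 2 gives
$$\mathbb P(\text{reject})\le\alpha+\mathbb E\min\{\alpha,\;2D^{-1/10}+C\gamma^{1/16}\}.$$
Here $D$ measures the quasirandomness of $G$ and is at least $n-1$ for $S_n$. The quantity $\gamma$ is a Lyapunov ratio. For Gaussian noise its term can be deleted, and the bound is then free of the design and of $p$.

Second, we construct worst-case designs. For fixed $\alpha\le\Phi(-1)$, the worst-case Type I error has the following limits as $N\to\infty$.

| Group | Gaussian noise | All exchangeable noise |
|---|---|---|
| Cyclic, acting freely on $n>N^2$ indices | $2\alpha$ | $2\alpha$ |
| Symmetric group $S_n$ | $\alpha$ | $2\alpha$ |

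Thus neither remainder term in our bound can be dropped.

Finally, we treat heteroskedastic and correlated Gaussian noise, where total variation bounds can be vacuous.

Section 2 recalls the test and our tools. Section 3 presents the main theorem and the worst cases, Section 4 treats nonexchangeable noise, and Section 5 concludes. Further related work and all proofs are in the supplementary material.

**Notation.** We write $\mathbb E_g$ for the average over $g\in G$, $\Phi$ for the standard normal distribution function, and $e_i$ for the coordinate vectors. Let $\mathcal F$ be the span of the orbit indicators, and $\mathcal V=\mathcal F^\perp$. Unmarked norms are Euclidean or operator norms. All probabilities are under $H_0$.

## 2 Preliminaries

### 2.1 PALMRT with group permutation

Let $Q_g$ be the orthogonal projection onto the complement of the column space of $(Z,gZ)$. Put
$$w_g=Q_g(X-gX),\qquad u_g=w_g/\|w_g\|,$$
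with $u_g=0$ when $w_g=0$. The statistic of Li et al. (2026, equation (2)) is $\phi=\phi(Y)$, where
$$\phi(y)=\frac1N\Big(1+\sum_{g\ne I}\mathbf 1\{X^TQ_gy\le(gX)^TQ_gy\}\Big)=\mathbb E_g\mathbf 1\{u_g^Ty\le0\}.\tag{2}$$
The test rejects when $\phi\le\alpha$. Under $H_0$ we have $\phi(Y)=\phi(\epsilon)$, and under Assumption 3 every $u_g$ lies in $\mathcal V$. Since $Q_{g^{-1}}=g^{-1}Q_gg$, the contrasts are antisymmetric:
$$w_{g^{-1}}=-g^{-1}w_g,\qquad u_{g^{-1}}=-g^{-1}u_g.\tag{3}$$

Let $\mathcal E$ be the unordered collection of noise values, and let $m=\lfloor\alpha N\rfloor$. The counting argument of Guan (2024) and Li et al. (2026), recalled in Section B.1, gives
$$\mathbb P(\phi\le\alpha\mid\mathcal E)\le\frac{(2m-1)_+}{N}\le2\alpha.\tag{4}$$

### 2.2 Quasirandom groups

Let $D$ be the largest number such that
$$\mathbb E_g(y^Tgx)^2\le\|x\|^2\|y\|^2/D\qquad\text{for all }x,y\in\mathcal V.\tag{5}$$
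Adapting the term of Gowers (2008), we call a sequence of permutation groups *quasirandom* if $D\to\infty$.

Split the complexification of $\mathcal V$ into orthogonal irreducible subspaces of dimensions $d_j$. By Schur orthogonality and Minkowski's inequality,
$$\{\mathbb E_g(y^Tgx)^2\}^{1/2}\le\sum_jd_j^{-1/2}\|x_j\|\|y_j\|,$$
where $x_j,y_j$ are the components of $x,y$. Hence $D\ge\min_jd_j$.

In particular, $D\ge n-1$ for $S_n$. If $G$ permutes freely within blocks, and every non-singleton block has size at least $k$, then $D\ge k-1$. The design-adaptive groups of Li et al. (2026) and the fixed-row groups of Wang, Wang, Wang and Zou (2025) have this form.

### 2.3 Two Gaussian inequalities

Let $\mu$ be the standard Gaussian measure on a Euclidean space. The *Poincaré inequality* states that $\operatorname{Var}_\mu f\le\int\|\nabla f\|^2d\mu$ for smooth $f$. The *isoperimetric inequality* (Sudakov and Tsirelson 1974; Borell 1975) states that the open $z$-neighbourhood of a Borel set $R$ has measure at least $\Phi(\Phi^{-1}(\mu(R))+z)$.

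## 3 From the factor two to the nominal level

### 3.1 Type I error analysis for PALMRT with group permutation

For $r>0$ define
$$\Psi(r)=\inf_{\lambda>0}\tfrac12\{\Phi(-r\lambda)+\Phi(-r/\lambda)\}.$$

**Lemma 1.** *The infimum is attained, and $\Psi$ is a decreasing bijection from $(0,\infty)$ onto $(0,1/4)$. Moreover, $\Psi(r)=\Phi(-r)$ for $r\ge1$, and $\Psi(r)<\Phi(-r)$ for $r<1$.*

Set $\alpha_*=\Phi(-1)\approx0.1587$ and
$$s(\alpha)=\begin{cases}\Phi(-\Psi^{-1}(\alpha)),&0<\alpha<1/4,\\ 1/2,&1/4\le\alpha<1/2,\\ 1,&\alpha\ge1/2.\end{cases}$$
This function is nondecreasing, and it is continuous on $(0,1/2)$. By Lemma 1,
$$s(\alpha)=\alpha\ \text{ for }\alpha\le\alpha_*,\qquad s(\alpha)>\alpha\ \text{ for }\alpha_*<\alpha<1/2.$$

Let $\tilde\epsilon$ be the noise vector standardized to have empirical mean 0 and empirical second moment 1. Define
$$\kappa=\frac1n\sum_i|\tilde\epsilon_i|^3,\qquad\ell=\mathbb E_g\|u_g\|_3^3,\qquad\gamma=\kappa\,(\ell+n^{-1/2}),$$
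with $\kappa=1$ if $\epsilon$ is constant. The factor $\kappa$ is a function of $\mathcal E$. The factor $\ell$ can be computed from the design, and it has order $n^{-1/2}$ when the contrasts are evenly spread over the observations.

**Theorem 2.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 1–3 hold, and let $\eta=D^{-1/10}+C\gamma^{1/16}$. Then, for all $n$, $p$, $(X,Z)$ and $\alpha\in(0,1)$,*
$$\mathbb P(\phi\le\alpha)\le\mathbb E\min\{2\alpha,\ s(\alpha+\eta)+\eta\}.\tag{6}$$
*In particular, for $\alpha\le0.1$,*
$$\mathbb P(\phi\le\alpha)\le\alpha+\mathbb E\min\{\alpha,2\eta\}.\tag{7}$$
*If $\epsilon$ is Gaussian, or more generally if its projection onto $\mathcal V$ is spherically symmetric, both bounds hold with $\eta=D^{-1/10}$.*

No condition is placed on leverage, on collinearity, or on the angle between the column spaces of $Z$ and $gZ$. The group may be chosen after seeing the design. For non-Gaussian noise, the next result shows that $\gamma$ is small for a typical target regressor, whatever the nuisance covariates are.

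**Corollary 3.** *Let $G=S_n$, and let $Z$ be any sequence of fixed matrices with an intercept and $p\le(1/2-c)n$, for a constant $c>0$. Let $X=Z\theta+\tilde X$, where the entries of $\tilde X$ are i.i.d. from a fixed nondegenerate law with finite fourth moment, independently of $\epsilon$. Suppose that $\epsilon$ is exchangeable and that $\max_i|\tilde\epsilon_i|/\sqrt n\to0$ in probability. Then $\limsup_n\mathbb P(\phi\le\alpha)\le\alpha$ for every $\alpha\le\alpha_*$.*

The noise condition holds, for example, for i.i.d. errors with finite positive variance.

**Remark.** Applying the test to both $X$ and $-X$ gives a two-sided test. Whenever $\eta\to0$ in probability and $\alpha\le\alpha_*$, its error bound improves from $4\alpha$ to $2\alpha+o(1)$. For large groups, one replaces (2) by a version $\phi_B$ based on $B$ independent uniform draws from $G$. Hoeffding's inequality gives $\mathbb P(\phi_B\le\alpha)\le\mathbb P(\phi\le\alpha+t)+e^{-2Bt^2}$ for all $t>0$, so the limiting guarantees carry over as $B\to\infty$.

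*Proof sketch of Theorem 2.* For Gaussian noise, $\phi$ is nearly a function of the projection of $\epsilon$ onto a low-dimensional space $\mathcal W$. A quasirandom group moves each vector of $\mathcal W$ almost orthogonally to $\mathcal W$. By (3), the part of $u_{g^{-1}}$ inside $\mathcal W$ must therefore reappear as a part of $u_g$ outside $\mathcal W$, where it acts as independent noise. The comparisons for $g$ and $g^{-1}$ thus have signal-to-noise ratios whose product is at most about one, which explains the form of $\Psi$. It follows that the rejection region lies at distance nearly $2\Psi^{-1}(\alpha)$ or more from its negative, and isoperimetry bounds its measure. A coupling extends the result to exchangeable noise. The full proof is in Section B.

### 3.2 Worst-case designs

In this section, suprema over designs are taken subject to Assumption 3 and $p\le n/2$. A group *acts freely* if no element other than $I$ fixes an index. Every finite group has such actions. The left-shifting group of Lei and Bickel (2021) is an example when $N$ divides $n$.

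**Theorem 4.** *Let $G$ act freely, with $N\ge5$ and $n>N^2$. Let $1/N\le\alpha<1/2$ and $m=\lfloor\alpha N\rfloor$.*

*(a) For every such group,*
$$\Big(1-\frac{N^2}n\Big)\frac{2m-1}N\le\sup_{X,Z}\ \sup_{\epsilon\ \mathrm{i.i.d.}}\mathbb P(\phi\le\alpha)\le\frac{2m-1}N.$$

*(b) If $G$ is cyclic and $\alpha\le1/4$, then for every exchangeable noise law with a density on $\mathbb R^n$,*
$$\sup_{X,Z}\mathbb P(\phi\le\alpha)=\frac{2m-1}N.$$

*(c) Let $G\cong SL_2(\mathbb F_q)$ and $\epsilon\sim N(0,I_n)$, and let $q\to\infty$ through the odd primes with $\alpha$ fixed. Then $D\to\infty$ and*
$$\sup_{X,Z}\mathbb P(\phi\le\alpha)\longrightarrow s(\alpha).$$

Part (a) shows that (4) cannot be improved for any abstract group of order at least 5, at any level below $1/2$. Part (b) shows that Gaussian noise alone does not remove the factor 2. Part (c) shows that the function $s$ in Theorem 2 is optimal on $(0,1/2)$, and hence that the threshold $\alpha_*$ is sharp. For the symmetric group we have the following.

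**Proposition 5.** *Let $G=S_n$ and $n\to\infty$.*

*(a) For $\alpha\le\alpha_*$ and $\epsilon\sim N(0,I_n)$, the supremum of $\mathbb P(\phi\le\alpha)$ over designs tends to $\alpha$.*

*(b) For $\alpha<1/2$, the supremum over designs and i.i.d. noise laws tends to $2\alpha$, even with $p=2$.*

*Proof sketch of Theorem 4.* For a free action with enough orbits, antisymmetry is essentially the only constraint on the contrasts. A suitable $Z$ makes them approximate any prescribed antisymmetric family. We then choose an extremal family for each part. The details are in Section C.

## 4 PALMRT with nonexchangeable Gaussian noise

Without Assumption 1, Li et al. (2026) add to $2\alpha$ a total variation term, which they bound by $\mathbb E_gd_{TV}(\epsilon,g\epsilon)$. This last quantity tends to one for $G=S_n$ and independent Gaussian errors, half with variance 1 and half with any other fixed variance. The isoperimetric argument remains informative in such cases.

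**Theorem 6.** *Suppose that Assumptions 2 and 3 hold and that $\epsilon\sim N(0,\Omega)$, where $\Omega$ is positive definite with condition number at most $\chi$. Let $\eta=D^{-1/10}$. If $\alpha+\eta<1/4$, then*
$$\mathbb P(\phi\le\alpha)\le\Phi\big(-\Psi^{-1}(\alpha+\eta)/\sqrt\chi\big)+\eta.$$
*For $G=S_n$ and $\alpha\le\alpha_*$, the supremum of the left side over designs and such $\Omega$ converges to $\Phi(\Phi^{-1}(\alpha)/\sqrt\chi)$ as $n\to\infty$.*

For quasirandom groups and $\alpha\le\alpha_*$, the cutoff $\Phi(\sqrt\chi\,\Phi^{-1}(\alpha))$ therefore gives asymptotic level $\alpha$. The analyst needs only a bound on the condition number.

## 5 Conclusion

The factor 2 in grouped PALMRT has two separate causes. One is the group, which can produce the factor even under Gaussian noise. The other is the failure of normal approximation, which can produce it even for $S_n$. When both are absent, the test is asymptotically valid at every level up to $\Phi(-1)$, uniformly in the design.

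Some limitations remain. The exponents in Theorem 2 are not optimized, and (7) is numerically smaller than $2\alpha$ only for extremely large $n$. Its content is the uniform limit. The threshold $\Phi(-1)$ is sharp over quasirandom groups, but we do not know the exact threshold for $S_n$ alone. Our proof also uses the linearity of (2), so it does not cover the paired $F$-statistics in Guan's original proposal.

---

# Supplementary material

Section A discusses related work. Section B proves the upper bounds under exchangeability, Section C constructs the worst cases, and Section D proves Theorem 6.

## A Literature review

The factor 2 comes from a bound on tournament scores (Landau 1953). Barber et al. (2021) used it for the jackknife+ and showed that it is essentially sharp there. The extremal pattern is a set of winners who split their mutual comparisons evenly, and we borrow it in Theorem 4(a,b). The new step there is to realize this pattern by least squares projections. Hilbert et al. (2025) mention cases in which their generalized PALMRT needs the factor 2, but only with contrived evaluation criteria.

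Two ways to avoid the factor were known. Wang, Wang, Wang and Zou (2025, Appendix A.2) obtain level $\alpha$ when every permutation fixes $Z$, in which case PALMRT is an ordinary permutation test. One can also randomize the rejection threshold (Wang 2024), as Gasparin (2026) does for the jackknife+. Theorem 2 keeps a deterministic threshold and allows general $Z$. Koning and Hemerik (2024) study how the choice of subgroup affects power, whereas here it affects size.

Our use of large irreducible dimensions follows Gowers (2008). The passage from Gaussian to exchangeable noise combines the rank coupling of Hájek (1961) with Lindeberg's replacement method, in the form for smooth functions used by Chatterjee (2006).

## B Proofs for the exchangeable case

### B.1 Proof of (4) and Lemma 1

For $h,h'\in G$, say that $h$ beats $h'$ if $(hw_{h^{-1}h'})^T\epsilon>0$. By (3), two elements cannot beat each other. Also, $N\phi(h^{-1}\epsilon)$ counts the elements that $h$ does not beat, including $h$ itself.

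Let $S=\{h:N\phi(h^{-1}\epsilon)\le m\}$. Counting within $S$ gives $m|S|\ge|S|(|S|+1)/2$, so $|S|\le(2m-1)_+$. Given $\mathcal E$, each $h^{-1}\epsilon$ has the law of $\epsilon$. This proves (4).

For Lemma 1, consider the even function $t\mapsto\Phi(-re^t)+\Phi(-re^{-t})$. For $t>0$, its derivative has the sign of $r^2\sinh(2t)-2t$. If $r\ge1$, this is positive, so the minimum is at $t=0$. If $r<1$, it is first negative and then positive, so the minimum is attained at some $t>0$ and is smaller than the value at 0. Since the infimum is attained, $\Psi$ is strictly decreasing.

Because $y\Phi'(y)\le1/4$, we have
$$\Phi(-\nu y)\ge\Phi(-y)-\tfrac14\log\nu\qquad(y\ge0,\ \nu\ge1),\tag{8}$$
which shows that $\Psi$ is continuous. Its limits at 0 and $\infty$ follow from $\Phi(-r)/2\le\Psi(r)\le\min\{1/4,\Phi(-r)\}$. ∎

### B.2 The Gaussian bound

We state the main estimate in a form that also covers Theorem 6. For Theorem 2 we will take $T_g=g$ and $c_g=\chi=1$.

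**Proposition 7.** *Let $(u_g)_{g\in G}$ be vectors in $\mathcal V$ of norm 0 or 1. Suppose that there are linear maps $T_g:\mathcal V\to\mathcal V$ and numbers $c_g>0$ such that*
$$u_{g^{-1}}=-c_gT_g^Tu_g,\qquad c_gc_{g^{-1}}\le\chi,\qquad\|T_g\|\le1,\qquad\mathbb E_g(y^TT_gx)^2\le1/D$$
*for all unit vectors $x,y\in\mathcal V$. Let $\zeta$ be standard Gaussian in $\mathcal V$, let $\phi(\zeta)=\mathbb E_g\mathbf 1\{u_g^T\zeta\le0\}$, and let $\eta=D^{-1/10}$. If $\alpha+\eta<1/4$, then*
$$\mathbb P(\phi(\zeta)\le\alpha)\le\Phi\big(-\Psi^{-1}(\alpha+\eta)/\sqrt\chi\big)+\eta.$$

*Proof.* Set $\tau=\eta^2$, $\delta=5\eta^5/8$ and $t=2\eta/5$.

**Step 1: smoothing.** Let $f(y)=\mathbb E_g\Phi(-u_g^Ty/\tau)$. A term of $f$ exceeds the corresponding term of $\phi$ only when $u_g^Ty>0$. Hence
$$\mathbb E(f(\zeta)-\phi(\zeta))_+\le\Phi'(0)\int_0^\infty\Phi(-v/\tau)\,dv=\frac\tau{2\pi}.\tag{9}$$

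**Step 2: dimension reduction.** The matrix $\Sigma=\mathbb E_gu_gu_g^T$ has trace at most 1. Let $\mathcal W\subseteq\mathcal V$ be the span of its eigenvectors with eigenvalue above $\delta$, so that $\dim\mathcal W\le1/\delta$. Let $\Pi$ be the projection onto $\mathcal W$, and put
$$\xi_g=(I-\Pi)u_g,\qquad\sigma_g=(\tau^2+\|\xi_g\|^2)^{1/2}.$$
For $a\in\mathcal W$,
$$\bar f(a):=\mathbb E[f(\zeta)\mid\Pi\zeta=a]=\mathbb E_g\Phi(-u_g^Ta/\sigma_g).$$
For a unit vector $y\perp\mathcal W$, the Cauchy–Schwarz inequality and $y^T\Sigma y\le\delta$ give
$$(y^T\nabla f(\zeta))^2\le\frac{\delta}{\tau^2}\,\mathbb E_g\big[\Phi'(u_g^T\zeta/\tau)^2\,\mathbf 1\{u_g\ne0\}\big].$$
The same bound therefore holds for $\|(I-\Pi)\nabla f(\zeta)\|^2$. For a unit vector $u$,
$$\mathbb E\,\Phi'(u^T\zeta/\tau)^2\le\tau\,\Phi'(0)\int(\Phi')^2=\frac{\tau}{2\sqrt2\,\pi}\le\frac\tau8.$$
The Poincaré inequality, applied conditionally on $\Pi\zeta$, now yields
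$$\mathbb E\big(f(\zeta)-\bar f(\Pi\zeta)\big)^2\le\frac\delta{8\tau}.\tag{10}$$

Let $R=\{a\in\mathcal W:\bar f(a)\le\alpha+2t\}$, and let $\mu$ be the standard Gaussian measure on $\mathcal W$. By (9), (10) and Markov's inequality,
$$\mathbb P(\phi(\zeta)\le\alpha)\le\mu(R)+\frac\tau{2\pi t}+\frac\delta{8\tau t^2}=\mu(R)+\Big(\frac5{4\pi}+\frac{125}{256}\Big)\eta\le\mu(R)+\eta.\tag{11}$$
We may assume that $R$ is nonempty.

**Step 3: $R$ is far from $-R$.** Among intervals of a given length, the centered one has the largest Gaussian mass. Thus $\Phi(v)-\Phi(-v')\le2\Phi(|v+v'|/2)-1$ for all real $v,v'$. Equivalently,
$$\tfrac12\{\Phi(-v)+\Phi(-v')\}\ge\Phi(-|v+v'|/2).$$
For $a,a'\in R$ we obtain
$$\alpha+2t\ge\tfrac12\{\bar f(a)+\bar f(a')\}\ge\mathbb E_g\Phi\Big(-\frac{|u_g^T(a+a')|}{2\sigma_g}\Big).$$
Since $\alpha+2t<1/2$, we have $a+a'\ne0$. Write $a+a'=2rx$, with $r>0$ and $x$ a unit vector in $\mathcal W$. With $\lambda_g=|u_g^Tx|/\sigma_g$, the last display becomes
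$$\alpha+2t\ge\mathbb E_g\Phi(-r\lambda_g).\tag{12}$$

We now pair $g$ with $g^{-1}$. Put $\theta_g=\|\Pi T_gx\|$ and $\nu_g=(1+\theta_g^2/\tau^2)^{1/2}$. Splitting $u_g$ as $\xi_g+\Pi u_g$ gives
$$|u_{g^{-1}}^Tx|=c_g|u_g^TT_gx|\le c_g(\|\xi_g\|+\theta_g)\le c_g\sigma_g\nu_g,$$
where the last step is Cauchy–Schwarz. Multiplying by the same inequality with $g$ and $g^{-1}$ exchanged, we get
$$\lambda_g\lambda_{g^{-1}}\le\chi\,\nu_g\nu_{g^{-1}}.$$
The nonnegative numbers $v_g=r\lambda_g/\nu_g$ therefore satisfy $v_gv_{g^{-1}}\le\chi r^2$. Increasing both until their product equals $\chi r^2$ shows that
$$\tfrac12\{\Phi(-v_g)+\Phi(-v_{g^{-1}})\}\ge\Psi(\sqrt\chi\,r).\tag{13}$$

Summing the last hypothesis of the proposition over an orthonormal basis of $\mathcal W$ gives $\mathbb E_g\theta_g^2\le1/(\delta D)$. Hence
$$\tfrac14\,\mathbb E_g\log\nu_g\le\frac1{8\tau^2\delta D}=\frac\eta5.$$
Inversion preserves the uniform law on $G$. So (12), (8) and (13) imply
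$$\alpha+2t\ge\mathbb E_g\Phi(-v_g)-\eta/5\ge\Psi(\sqrt\chi\,r)-\eta/5.$$
As $2t+\eta/5=\eta$, this means that $r\ge z:=\Psi^{-1}(\alpha+\eta)/\sqrt\chi$. We conclude that $\|a+a'\|\ge2z$ for all $a,a'\in R$.

**Step 4: isoperimetry.** The open $z$-neighbourhoods of $R$ and $-R$ are disjoint and have equal measure. Each therefore has measure at most $1/2$. The isoperimetric inequality gives $\Phi^{-1}(\mu(R))+z\le0$, that is, $\mu(R)\le\Phi(-z)$. Substituting into (11) completes the proof. ∎

### B.3 Comparison with Gaussian noise

**Lemma 8.** *Suppose that Assumptions 1–3 hold, and let $\zeta\sim N(0,I_n)$ be independent of $\epsilon$. Put $t=\gamma^{1/16}$. Conditionally on $\mathcal E$, if $t\le1$ and $\alpha<1$, then*
$$\mathbb P(\phi(\epsilon)\le\alpha)\le\mathbb P(\phi(\zeta)\le\alpha+2t)+Ct$$
*for a universal constant $C$.*

*Proof.* We condition on $\mathcal E$ throughout, and $C$ may change from line to line. Each $u_g$ is orthogonal to the constant vector. Hence $\phi(\epsilon)=1$ if $\epsilon$ is constant, and otherwise $\phi(\epsilon)=\phi(\tilde\epsilon)$. In the second case let $a_1\le\dots\le a_n$ be the entries of $\tilde\epsilon$. Note that $|a_i|\le\sqrt n$ and $\kappa\ge1$.

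**Step 1: coupling.** Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, with ranks $R_i$. Realize $\tilde\epsilon_i=a_{R_i}$, and put $\epsilon_i^*=a_{\lceil nU_i\rceil}$ and $\Delta=\tilde\epsilon-\epsilon^*$. The $\epsilon_i^*$ are i.i.d. with mean 0, variance 1 and third absolute moment $\kappa$.

Let $F$ and $F^*$ be the empirical distribution functions of $\tilde\epsilon$ and $\epsilon^*$. Both vectors are ordered like $(U_i)$. So for each $v$, the number of indices $i$ for which exactly one of $\tilde\epsilon_i,\epsilon_i^*$ is at most $v$ equals $n|F(v)-F^*(v)|$. Also,
$$\mathbb E|F(v)-F^*(v)|\le\sqrt{F(v)(1-F(v))/n}\le\sqrt{\kappa/(n|v|^3)}.$$
Using $(x'-x)^2\le4\int_x^{x'}|v|\,dv$ for $x\le x'$, we obtain
$$\mathbb E\Delta_1^2\le4\int_{-\sqrt n}^{\sqrt n}|v|\sqrt{\frac\kappa{n|v|^3}}\,dv=16\Big(\frac{\kappa}{\sqrt n}\Big)^{1/2}\le16t^8.$$
The vector $\Delta$ is exchangeable. For any unit vector $u$ whose entries sum to zero, it follows that
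$$\mathbb E(u^T\Delta)^2=\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2\le32t^8.\tag{14}$$

**Step 2: a smooth majorant.** Fix a smooth nonincreasing function $h$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define
$$f_0(y)=\mathbb E_g\big[h(1+u_g^Ty/t^2)+\mathbf 1\{u_g=0\}\big],\qquad\Lambda(y)=h\big((f_0(y)-\alpha)/t\big).$$
Then $f_0\le\phi$ and $\mathbb E[\phi(\zeta)-f_0(\zeta)]\le t^2$. Consequently, by Markov's inequality,
$$\mathbf 1\{\phi(\tilde\epsilon)\le\alpha\}\le\Lambda(\tilde\epsilon),\qquad\mathbb E\Lambda(\zeta)\le\mathbb P(\phi(\zeta)\le\alpha+2t)+t.\tag{15}$$

**Step 3: replacement.** By (14),
$$\mathbb E|\Lambda(\tilde\epsilon)-\Lambda(\epsilon^*)|\le Ct^{-3}\,\mathbb E_g\mathbb E|u_g^T\Delta|\le Ct.$$
Let $\ell_i=\mathbb E_g|u_{g,i}|^3$, so that $\sum_i\ell_i=\ell$. Jensen's inequality gives $|\partial_i^jf_0|\le Ct^{-2j}\ell_i^{j/3}$ for $j=1,2,3$. By the chain rule, $|\partial_i^3\Lambda|\le Ct^{-9}\ell_i$.

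Replace the coordinates of $\epsilon^*$ by those of $\zeta$ one at a time, and expand to second order. The first two moments agree, so
$$|\mathbb E\Lambda(\epsilon^*)-\mathbb E\Lambda(\zeta)|\le Ct^{-9}\kappa\ell\le Ct^7.$$
Together with (15), these two estimates prove the lemma. ∎

### B.4 Proof of Theorem 2

Let $\zeta$ be standard Gaussian and $\eta_0=D^{-1/10}$. We claim that, for all $\alpha>0$,
$$\mathbb P(\phi(\zeta)\le\alpha)\le s(\alpha+\eta_0)+\eta_0.\tag{16}$$
If $\alpha+\eta_0<1/4$, this is Proposition 7 with $T_g=g$ and $c_g=\chi=1$, whose hypotheses are (3) and (5). If $1/4\le\alpha+\eta_0<1/2$, then $\phi(\zeta)+\phi(-\zeta)\ge1$ shows that the probability is at most $1/2$. The remaining case is trivial.

The statistic depends only on the direction of the projection of $\epsilon$ onto $\mathcal V$, and it equals 1 if that projection vanishes. Hence (16) holds for $\epsilon$ whenever this projection is spherically symmetric. That includes all exchangeable Gaussian vectors, since they have constant mean and covariance of the form $aI+a'\mathbf 1\mathbf 1^T$. With (4), this gives (6) for $\eta=\eta_0$.

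For general exchangeable noise, Lemma 8, (16) and the monotonicity of $s$ give
$$\mathbb P(\phi\le\alpha\mid\mathcal E)\le s(\alpha+\eta)+\eta$$
once $C\ge2$ is large enough. The case $\gamma>1$ is trivial. Combining this with (4) and taking expectations proves (6).

Finally, let $\alpha\le0.1$. If $2\eta<\alpha$, then $\alpha+\eta<0.15<\alpha_*$, so $s(\alpha+\eta)+\eta=\alpha+2\eta$. Otherwise we use the bound $2\alpha$. This proves (7). ∎

### B.5 Proof of Corollary 3

We may standardize the law of the entries of $\tilde X$. We have $w_g=M_g\tilde X$, where $M_g=Q_g(I-g)$ and $\|M_g\|\le2$.

A cycle of $g$ of length $L$ contributes the eigenvalues $4\sin^2(\pi j/L)$, $0\le j<L$, to $(I-g)(I-g)^T$. At most $1+cL/2$ of these are below $c^2$. A uniform permutation has on average at most $1+\log n$ cycles. So, outside a fraction $O(\log n/n)$ of $S_n$, at most $cn$ eigenvalues in total are below $c^2$. Since $\operatorname{rank}Q_g\ge2cn$, every such $g$ satisfies
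$$\mathbb E\|w_g\|^2=\operatorname{tr}\{Q_g(I-g)(I-g)^T\}\ge c^3n.$$

The fourth moment assumption gives $\operatorname{Var}\|w_g\|^2=O(\|M_g^TM_g\|_F^2)=O(n)$. The rows of $M_g$ have norm at most 2, so $\mathbb E\|w_g\|_3^3=O(n)$. Chebyshev's inequality and $\|u_g\|_3\le1$ now yield $\mathbb E\ell=O(n^{-1/2})$.

Since $\kappa\le\max_i|\tilde\epsilon_i|=o_P(\sqrt n)$, we have $\gamma\to0$ in probability. Apply (6) conditionally on $X$, and use bounded convergence and the continuity of $s$. ∎

## C Proofs for the worst-case designs

### C.1 Realizing prescribed contrasts

Let $G$ act freely, with $N\ge5$ and $M=n/N\ge N+1$ orbits. Identify the union of $N$ of these orbits with $G\times G$, under the action $g(a,a')=(ga,ga')$. Call the other $M-N$ orbits the *main orbits*. Let $\mathcal V_0$ consist of the vectors of $\mathcal V$ supported on them.

**Lemma 9.** *Let $(v_g)_{g\ne I}$ be unit vectors in $\mathcal V_0$ with $v_{g^{-1}}=-g^{-1}v_g$. There is a sequence of designs, with $p\le n/2$ and satisfying Assumption 3, along which $u_g\to v_g$ for every $g\ne I$.*

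*Proof.* Take $X=e_{(I,I)}$ and put $d_g=X-gX$. For distinct $a,a'\in G$, let $k_{\{a,a'\}}=e_{(a,a')}+e_{(a',a)}$. For $\rho,\delta>0$ and $g\ne I$, define
$$r_g=d_g-\rho v_g,\qquad z_g=k_{\{I,g\}}+\delta r_g.$$
Let the columns of $Z$ be the orbit indicators and the vectors $z_g$. Then $p=M+N-1<2M\le n/2$.

Fix $g\ne I$. Since $gr_{g^{-1}}=-r_g$, we have $z_g-gz_{g^{-1}}=2\delta r_g$. The column space of $(Z,gZ)$ is therefore spanned by
$$\text{the orbit indicators},\qquad r_g,\qquad z_h\ (h\ne I),\qquad gz_h\ (h\ne I,g^{-1}).$$
As $\delta\to0$, the last two families converge to the $2N-3$ vectors $k_{\{a,a'\}}$ whose pair meets $\{I,g\}$.

The limiting spanning vectors are linearly independent. Indeed, $r_g$ is nonzero and orthogonal to all the others, and the $k$'s have disjoint supports. Suppose that a nonzero combination of these $k$'s lay in $\mathcal F$. The pairs with nonzero coefficient would form a $G$-invariant graph on $G$, which is regular of some degree $d\ge1$. It would have $Nd/2$ edges, all meeting $\{I,g\}$. This forces $Nd/2\le2d$, contradicting $N\ge5$.

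The projections therefore converge as $\delta\to0$. Since $d_g$ is orthogonal to $\mathcal F$, to the $k$'s and to $v_g$, and $\|d_g\|^2=2$,
$$w_g\longrightarrow d_g-\frac{d_g^Tr_g}{\|r_g\|^2}\,r_g=\frac{2\rho}{2+\rho^2}\Big(v_g+\frac\rho2d_g\Big).$$
Normalize, and then let $\rho\to0$. ∎

For such a family, write
$$\phi^v(y)=\frac1N\big(1+\#\{g\ne I:v_g^Ty\le0\}\big).$$
If $\epsilon$ has a density, then almost surely no $v_g^T\epsilon$ vanishes. Lemma 9 and bounded convergence then give
$$\sup_{X,Z}\mathbb P(\phi\le\alpha)\ge\mathbb P(\phi^v(\epsilon)\le\alpha).\tag{17}$$

### C.2 Proof of Theorem 4

The upper bounds in (a) and (b) are (4).

**Part (a).** Choose $S\subsetneq G$ with $|S|=2m-1$, and define a tournament on $G$ as follows. Arrange $S$ on a circle, and let each member beat the next $m-1$. Members of $S$ beat all nonmembers, and the nonmembers are linearly ordered. Each member of $S$ is then beaten by exactly $m-1$ elements, and every directed cycle lies in $S$.

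Label the indices in the main orbits as $(h,j)$, with $g(h,j)=(gh,j)$. For $g\ne I$, let $A_g$ be the set of $(h,j)$ such that $h^{-1}$ beats $h^{-1}g$. Let $B_g$ be the set of the other main indices. Both sets are nonempty, because for $a\notin S$ the closed walk $a,ag,ag^2,\dots,a$ cannot be consistently oriented. Also $gA_{g^{-1}}=B_g$. Hence Lemma 9 applies to the normalizations $v_g$ of
$$\mathbf 1_{A_g}/|A_g|-\mathbf 1_{B_g}/|B_g|.$$

Call $(h,j)$ *good* if $h^{-1}\in S$. At a good index, exactly $m-1$ of the vectors $v_g$ have a negative entry, and the rest have a positive entry. Fix a design whose $u_g$ have the same signs at all good indices. Then $\phi=m/N$ in a neighbourhood of $e_i$, for every good $i$.

Let $\epsilon_i=\exp(\sigma\zeta_i)$, with $\zeta_i$ i.i.d. standard normal. As $\sigma\to\infty$, the vector $\epsilon/\|\epsilon\|$ converges almost surely to a uniformly distributed coordinate vector. The fraction of good indices is $(2m-1)(M-N)/n$, which is the stated lower bound.

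**Part (b).** Let $c$ generate $G$, and label one main orbit by $\mathbb Z/N\mathbb Z$ so that $ce_j=e_{j+1}$. For real $t$, let $y(t)$ be supported on this orbit, with entries
$$y(t)_j=\sqrt{2/N}\,\sin\big(2\pi(t-j)/N\big).$$
These are unit vectors in $\mathcal V_0$, and $c^ky(t)=y(t+k)$. Put $L=2m-1<N/2$, and define
$$\begin{aligned}v_{c^k}&=y(L),&v_{c^{-k}}&=-y(L-k),&&1\le k<m,\\ v_{c^k}&=y(k),&v_{c^{-k}}&=-y(0),&&m\le k\le N/2.\end{aligned}$$
The two definitions agree when $k=N/2$, and the family is antisymmetric.

Define $U\in\mathbb R/N\mathbb Z$ so that $2\pi U/N$ is the argument of $\sum_j\epsilon_je^{2\pi\mathrm ij/N}$, the sum being over this orbit. Then $y(t)^T\epsilon$ has the sign of $\sin(2\pi(t-U)/N)$. The law of $U$ has no atoms, and by exchangeability it is invariant under adding 1. Hence $\mathbb P(0<U<L)=L/N$.

Suppose that $U\in(0,L)$ is not an integer. Then $v_g^T\epsilon\le0$ in exactly two cases:

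- $g=c^{-k}$, with $1\le k<m$ and $U<L-k$;
- $g=c^k$, with $m\le k\le L-1$ and $U>k$.

In the first case, $L-k$ ranges over $m,\dots,L-1$. So each of the $m-1$ integers $j$ in this range contributes exactly one element: $c^{-(L-j)}$ if $U<j$, and $c^j$ if $U>j$. Thus $\phi^v(\epsilon)=m/N\le\alpha$, and (17) completes the proof.

**Part (c).** By a theorem of Frobenius, every nontrivial irreducible complex representation of $SL_2(\mathbb F_q)$ has dimension at least $(q-1)/2$ (see Tao 2015). Hence $D\to\infty$, and Theorem 2 bounds the upper limit by $s(\alpha)$.

For the lower limit, first let $\alpha<1/4$. Put $r=\Psi^{-1}(\alpha)$, and let $\lambda$ attain the infimum defining $\Psi(r)$. The group has exactly one element of order two, and for it we set $\lambda_g=1$. In every other pair $\{g,g^{-1}\}$ with $g\ne I$, give one element the value $\lambda_g=\lambda$ and the other the value $1/\lambda$.

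Identify one main orbit with $G$, and let $x=e_I-N^{-1}\sum_{h\in G}e_h$. Let $v_g$ be the normalization of
$$\lambda_g^{1/2}x-\lambda_g^{-1/2}gx.$$
This family is antisymmetric. With $\bar\epsilon$ the mean of the noise over the orbit, $v_g^T\epsilon\le0$ means that $\epsilon_g-\bar\epsilon\ge\lambda_g(\epsilon_I-\bar\epsilon)$. Applying the Glivenko–Cantelli theorem to the two halves of $G$ gives
$$\phi^v(\epsilon)=\tfrac12\{\Phi(-\lambda\epsilon_I)+\Phi(-\epsilon_I/\lambda)\}+o_P(1).$$
The leading term is continuous and strictly decreasing in $\epsilon_I$, and it equals $\alpha$ at $\epsilon_I=r$. Therefore $\mathbb P(\phi^v(\epsilon)\le\alpha)\to\Phi(-r)=s(\alpha)$, and (17) applies.

For $1/4\le\alpha<1/2$, use monotonicity in the level and the fact that $s(\alpha')\to1/2$ as $\alpha'\uparrow1/4$. ∎

### C.3 Proof of Proposition 5

**Part (a).** Theorem 2 gives the upper bound. For the lower bound take $Z=\mathbf 1$ and $X=e_1$. Then
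$$\phi=n^{-1}\#\{j:\epsilon_j\ge\epsilon_1\},\tag{18}$$
and the rejection probability is $\lfloor\alpha n\rfloor/n$.

**Part (b).** The upper bound is (4). Fix $0<q<2\alpha$, and let the $\epsilon_i$ be i.i.d. Bernoulli($q$). Take $X=e_1$ and $Z=(\mathbf 1,z)$. Here $z_1=0$, at most one other entry of $z$ is zero, and the remaining entries are split equally between $+1$ and $-1$.

Let $g$ be uniform on $S_n$, and define $j$ by $ge_1=e_j$. Let $\hat\beta_1,\hat\beta_2$ be the coefficients of $z$ and $gz$ in the regression of $\epsilon$ on $(\mathbf 1,z,gz)$. Since $z_1=(gz)_j=0$,
$$w_g^T\epsilon=\epsilon_1-\epsilon_j+\Gamma_g,\qquad\Gamma_g=\hat\beta_1z_j-\hat\beta_2(gz)_1.$$
By (5), $z^Tgz=O_P(\sqrt n)$. It follows that
$$\sqrt n\,\Gamma_g=z_j\frac{z^T\epsilon}{\sqrt n}-(gz)_1\frac{(gz)^T\epsilon}{\sqrt n}+o_P(1).$$

Take an independent copy $g'$, with index $j'$, and apply the central limit theorem conditionally on $(g,g')$. The sums $z^T\epsilon$, $(gz)^T\epsilon$ and $(g'z)^T\epsilon$, divided by $\sqrt n$, converge to independent centered normal variables. In the limit these are independent of $\epsilon_1,\epsilon_j,\epsilon_{j'}$, which are independent Bernoulli variables. The entries $z_j,(gz)_1,z_{j'},(g'z)_1$ depend only on $(g,g')$ and converge to independent fair signs.

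Hence $\Gamma_g$ and $\Gamma_{g'}$ tend to zero in probability. Their signs are asymptotically fair, independent of each other, and independent of $(\epsilon_1,\epsilon_j,\epsilon_{j'})$.

Given $\epsilon_1=1$, the event $w_g^T\epsilon\le0$ agrees, up to vanishing probability, with the event that $\epsilon_j=1$ and $\Gamma_g\le0$. Therefore
$$\mathbb E[\phi\mid\epsilon_1=1]\to q/2,\qquad\mathbb E[\phi^2\mid\epsilon_1=1]\to q^2/4.$$
So, conditionally on $\epsilon_1=1$, the statistic $\phi$ converges in probability to $q/2<\alpha$. This gives $\liminf_n\mathbb P(\phi\le\alpha)\ge q$. Now let $q\uparrow2\alpha$. ∎

## D Proof for the nonexchangeable case

*Proof of Theorem 6.* The projection of $\epsilon$ onto $\mathcal V$ has the form $A\zeta$, where $\zeta$ is standard Gaussian in $\mathcal V$ and $A$ is symmetric positive definite on $\mathcal V$. Compressing $\Omega$ to a subspace does not increase its condition number, so $\|A\|\|A^{-1}\|\le\sqrt\chi$. Define
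$$\tilde u_g=\frac{Aw_g}{\|Aw_g\|},\qquad T_g=\frac{A^{-1}gA}{\sqrt\chi},\qquad c_g=\sqrt\chi\,\frac{\|Aw_g\|}{\|Aw_{g^{-1}}\|},$$
with $\tilde u_g=0$ and $c_g=\sqrt\chi$ when $w_g=0$.

Then $\phi(\epsilon)=\mathbb E_g\mathbf 1\{\tilde u_g^T\zeta\le0\}$, $\|T_g\|\le1$ and $c_gc_{g^{-1}}=\chi$. By (3), $\tilde u_{g^{-1}}=-c_gT_g^T\tilde u_g$. By (5), for unit vectors $x,y\in\mathcal V$,
$$\mathbb E_g(y^TT_gx)^2\le\frac{\|A^{-1}y\|^2\|Ax\|^2}{\chi D}\le\frac1D.$$
Proposition 7, applied to $(\tilde u_g)$, gives the finite-sample bound.

For $G=S_n$ and $\alpha\le\alpha_*$, Lemma 1 shows that this bound converges to $\Phi(\Phi^{-1}(\alpha)/\sqrt\chi)$. To see that the limit is attained, take $Z=\mathbf 1$, $X=e_1$ and $\Omega=\operatorname{diag}(\chi,1,\dots,1)$. By (18), $\phi=\Phi(-\epsilon_1)+o_P(1)$ with $\epsilon_1\sim N(0,\chi)$. The rejection probability therefore tends to $\Phi(\Phi^{-1}(\alpha)/\sqrt\chi)$. ∎
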